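\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bta}{{\boldsymbol\eta}}
\newcommand{\Fop}{{\mathcal F}_{op}}
\newcommand{\Fr}{{\mathcal F}_{op}^{\,r}}
\newcommand{\de}{\partial}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A stronger volume inequality for quantum Fisher information:
few-body observables in few-body Gibbs states}
\author{Claude}
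\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a faithful density matrix and let $A_1,\dots,A_N$ be
self-adjoint matrices. The volume inequality of Gibilisco, Imparato and
Isola says that
$$
\det\{\Cov_\rho(A_h,A_j)\}\ge
\det\Bigl\{\frac{f(0)}2\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Bigr\}
$$
for every quantum Fisher information $\langle\cdot,\cdot\rangle_{\rho,f}$.
The known improvements of the constant depend on the extreme eigenvalues
of $\rho$, and they disappear for large systems.

Let $\rho$ be the Gibbs state, at any inverse temperature $\beta>0$, of a
$k$-body spin Hamiltonian whose interaction strength at each site is at
most one. We prove that, for any $N$ and any $k$-body observables, the
right side can be multiplied by $(\coth\theta)^{2N}$, where
$\theta=\kappa\beta\log(e+\beta)$ and $\kappa$ depends only on $k$ and on
the dimension of one spin. For finite-range Hamiltonians on a lattice one
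can take $\theta=\kappa\beta$, with $\kappa$ depending also on the range
and on the lattice dimension. As a bound valid for all $f$, this is
optimal up to the value of $\kappa$. No geometric locality is required of
the observables. Under the same hypotheses we get a non-trivial volume
inequality for the Bogoliubov-Kubo-Mori metric, for which $f(0)=0$.

\smallskip
\noindent 2020 {\sl Mathematics Subject Classification.} Primary 81S07,
62B10; Secondary 82B10, 46L60.

\noindent {\sl Key words and phrases.} Generalized variance, uncertainty
principle, quantum Fisher information, Gibbs states, reverse Poincar\'e
inequality.
\end{abstract}

\section{Introduction}

A positive semidefinite form $g$ on a real vector space assigns to $N$
vectors the volume $\Vol^g(v_1,\dots,v_N):=\sqrt{\det\{g(v_h,v_j)\}}$.
A faithful density matrix $\rho$ provides two kinds of such forms on
self-adjoint matrices. One is the covariance
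$\Cov_\rho(A,B):={\rm Re}\Tr(\rho AB)-\Tr(\rho A)\Tr(\rho B)$. The others
are the quantum Fisher informations $\langle\cdot,\cdot\rangle_{\rho,f}$,
labelled by the normalized symmetric operator monotone functions $f$ (see
\cite{Petz}). We write $\Vol_\rho^{\Cov}$ and $\Vol_\rho^f$ for the
corresponding volumes.

Robertson's lower bound for $\Vol^{\Cov}_\rho(A_1,\dots,A_N)$ vanishes
when $N$ is odd \cite{Robertson}. As a remedy, Gibilisco, Imparato and
Isola \cite{GII} proposed the inequality
\begin{equation}\label{old}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)\ge V(f):=
\Bigl(\frac{f(0)}2\Bigr)^{\frac N2}
\Vol_\rho^f(i[\rho,A_1],\dots,i[\rho,A_N]),
\end{equation}
and proved it for $N=3$ in the real case. The cases $N=1,2$ were already
known (see \cite{Luo,LuoZhang,Kosaki,YFK,Hansen,GII2}). The general case
is due to Andai \cite{Andai} and to Gibilisco, Imparato and Isola
\cite{GII3}. Gibilisco, Hiai and Petz \cite{GHP} and Audenaert, Cai and
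Hansen \cite{ACH} observed that it is enough to compare the two quadratic
forms, and we shall use this observation too. Refinements with remainder
terms can be found in \cite{Andai,LovasAndai,YuOh}.

Pure states give equality in (\ref{old}), so a better constant has to
depend on the state. Yamashita, Mayumi and Kimura \cite{YMK} and Kimura
\cite{Kimura} found the best constant for a fixed state and an arbitrary
single observable. It is a function of the extreme eigenvalues of $\rho$,
and it does not change if the variance of the part of the observable
commuting with $\rho$ is added to the bound. The result of \cite{YMK} for
$f_{SLD}(x)=\frac{1+x}2$ gives, for every $f$,
\begin{equation}\label{spectral}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)\ge
\Bigl(\frac{\lambda_{\max}+\lambda_{\min}}
{\lambda_{\max}-\lambda_{\min}}\Bigr)^N V(f).
\end{equation}
For a Gibbs state $\rho=e^{-\beta H}/\Tr e^{-\beta H}$ the fraction equals
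$\coth(\beta\mathcal W/2)$, where $\mathcal W$ is the width of the
spectrum of $H$. In a spin system $\mathcal W$ is typically proportional
to the number of spins, so the gain is exponentially small in that number.

One may then ask whether, at a fixed temperature, (\ref{old}) can be
almost saturated in a large system by observables built from few-spin
terms. We prove that it cannot: for such observables $\mathcal W$ can be
replaced by a quantity that does not depend on the size of the system.

Let $\Lambda$ be a finite set of sites, each carrying a spin of dimension
$d\ge2$. A matrix is {\it $k$-body} if it is a sum of matrices each acting
on at most $k$ sites. Nothing is assumed on the number of the summands, on
their norms, or on the position of the sites. We consider the states
\begin{equation}\label{gibbs}
\rho=\frac{e^{-\beta H}}{\Tr e^{-\beta H}},\qquad
H=\sum_{X\subset\Lambda,\ |X|\le k}h_X,\qquad
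\max_{x\in\Lambda}\sum_{X\ni x}\|h_X\|\le1,\qquad \beta>0,
\end{equation}
where $h_X$ is self-adjoint and acts on $X$. Mean-field and long-range
models are included. We speak of the {\it lattice case} if, in addition,
$\Lambda\subset\mathbb Z^\nu$ and $h_X=0$ whenever the diameter of $X$
exceeds a given $r_0$.

Our main result (Theorem \ref{main}) is that, for the states
(\ref{gibbs}) and for $k$-body self-adjoint $A_1,\dots,A_N$,
\begin{equation}\label{new}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)\ge(\coth\theta)^N\,V(f),
\end{equation}
where
\begin{equation}\label{theta}
\theta=\begin{cases}
\kappa(d,k)\,\beta\log(e+\beta)&\text{in general},\\
\kappa(d,k,\nu,r_0)\,\beta&\text{in the lattice case}.
\end{cases}
\end{equation}
No decay of correlations is assumed, so the result holds also at and below
a critical temperature. Independent spins show that $\theta$ cannot be
smaller than $k\beta$. Hence the dependence on $\beta$ is the right one in
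the lattice case, and it is right up to a logarithm in general. We do not
determine the best $\kappa$.

The proof rests on two estimates. We regard a $k$-body observable $A$ as a
polynomial in the spins, and denote by $T(A)$ the Sobolev seminorm formed
with its partial derivatives, measured in the state $\rho$. We show that
$T(A)$ controls the variance of $i[H,A]$, uniformly in $\beta$. We then
show that $T(A)^2$ is controlled by the difference of the squares of the
two sides of (\ref{old}) for $N=1$. This second estimate is a reverse
Poincar\'e inequality.

The closest results to the second estimate are the lower bounds for the
thermal variance of a sum of geometrically local terms by the sum of the
squares of its coefficients. They go back to Anshu, Arunachalam, Kuwahara
and Soleimanifar \cite{AAKS}; see \cite{Convex} for bounds independent of
the volume. No bound of that form holds uniformly for general $k$-body
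observables. Indeed, for independent signs $z_x$ with common mean
$a\neq0$, the variance of $\sum_{x\ne y}(z_x-a)(z_y-a)$ has order
$|\Lambda|^2$, while the squares of its non-constant coefficients add up
to order $|\Lambda|^3$. This is why we use a seminorm that depends on the
state.

Several of our tools have known ancestors. Imaginary-time evolution is
regularized by a frequency filter, as in \cite{ChenRouze,CAN}. Proposition
\ref{LR} is a variant of the Lieb-Robinson bounds for multi-commutators
\cite{LR,BruPedra}. The control of fluctuations by double commutators is
in the spirit of \cite{FalkBruch}. Proposition \ref{div} is modelled on
the $L^2$ estimate of the divergence in Malliavin calculus \cite{Nualart}.

The paper is organized as follows. In Section \ref{prel} we express
covariance and Fisher informations of a Gibbs state through one spectral
measure. In Section \ref{deriv} we introduce the derivatives and the
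seminorm $T$. Section \ref{comm} contains the estimates on iterated
commutators. In Section \ref{upper} we bound $[H,A]$. In Section
\ref{length} we prove the reverse Poincar\'e inequality and deduce the
case $N=1$. Section \ref{core} contains the volume inequality, and in
Section \ref{opt} we discuss its optimality.

\section{Quantum Fisher information and Gibbs states}\label{prel}

Set $n=d^{|\Lambda|}$ and $M_n=\bigotimes_{x\in\Lambda}M_d(\mathbb C)$. We
denote by $\|Y\|$ the operator norm of a matrix and by $Y^\dag$ its
adjoint. Left and right multiplication by $Y$ are $L_Y$ and $R_Y$, and
$\ad Y:=L_Y-R_Y$.

\begin{definition}
$\Fop$ is the set of operator monotone functions
$f:(0,\infty)\to(0,\infty)$ with $f(1)=1$ and $f(x)=xf(1/x)$. The subset
$\Fr$ of {\it regular} functions is defined by
$f(0):=\lim_{x\to0}f(x)>0$. With $m_f(x,y):=yf(x/y)$, we set for
self-adjoint $A,B$
$$
\langle A,B\rangle_{\rho,f}:=\Tr\bigl(A\,m_f(L_\rho,R_\rho)^{-1}(B)\bigr),
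\qquad
I^f_\rho(A):=\frac{f(0)}2\langle i[\rho,A],i[\rho,A]\rangle_{\rho,f}.
$$
\end{definition}

Besides $f_{SLD}$ we need the Bogoliubov-Kubo-Mori function
$f_{BKM}(x)=(x-1)/\log x$, which is not regular. As labels they are
shortened to $SLD$ and $BKM$.

From now on $\rho$ is as in (\ref{gibbs}). Set
$$
\tau_t(Y):=e^{itH}Ye^{-itH},\qquad \delta Y:=i[H,Y],\qquad
(Y,Y')_\rho:=\Tr(\rho Y^\dag Y'),\qquad \|Y\|_\rho^2:=(Y,Y)_\rho .
$$
The maps $\tau_t$ preserve both norms, and
$\|YY'\|_\rho\le\|Y\|\,\|Y'\|_\rho$. There is no such uniform bound for
multiplication on the right, which is the source of most of the work
below.

Choose an eigenbasis of $H$, with energies $\varepsilon_h$, and let
$\lambda_h$ be the corresponding eigenvalues of $\rho$. For a self-adjoint
$B$ with entries $B_{hj}$ in this basis, define the even measure $\mu_B$ by
$$
\int\varphi(\omega)\,d\mu_B:=\sum_{h,j}\frac{\lambda_h+\lambda_j}2\,
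|B_{hj}|^2\,\varphi(\varepsilon_h-\varepsilon_j).
$$
Then $\|\delta^mB\|_\rho^2=\int\omega^{2m}d\mu_B$ for $m\ge0$. As usual,
$A_0:=A-\Tr(\rho A)I$ and $\Var_\rho(A):=\Cov_\rho(A,A)$.

\begin{proposition}\label{spec}
Let $A,B,B'$ be self-adjoint and $f\in\Fr$. Then
\begin{gather}
\Var_\rho(A)-I^{SLD}_\rho(A)=\int\cosh^{-2}(\beta\omega/2)\,d\mu_{A_0},
\label{gap}\\
I_\rho^f(A)\le I^{SLD}_\rho(A)\le
\frac14\langle i[\rho,A],i[\rho,A]\rangle_{\rho,BKM}
\le\frac{\beta^2}4\|\delta A\|_\rho^2,\label{chain}\\
|\Tr\rho[B',B]|\le\|B'\|_\rho\,\min\{2\|B\|_\rho,\ \beta\|\delta B\|_\rho\},
\label{cs}\\
|\Tr\rho[\delta^mB,B]|=2\int\omega^m\tanh(\beta\omega/2)\,d\mu_B
\qquad(m\text{ odd}).\label{odd}
\end{gather}
\end{proposition}

\begin{proof}
For $\omega=\varepsilon_h-\varepsilon_j$ one has
$\lambda_j-\lambda_h=(\lambda_h+\lambda_j)\tanh(\beta\omega/2)$. Since
$$
\langle i[\rho,A],i[\rho,A]\rangle_{\rho,f}
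=\sum_{h,j}\frac{(\lambda_h-\lambda_j)^2}{m_f(\lambda_h,\lambda_j)}|A_{hj}|^2,
$$
the last three members of (\ref{chain}) are the integrals with respect to
$\mu_{A_0}$ of $\tanh^2u$, $u\tanh u$ and $u^2$, where $u=\beta\omega/2$.
This gives (\ref{gap}) and the last two inequalities in (\ref{chain}). The
function $f$ is concave and $f(x)/x\to f(0)$ as $x\to\infty$. Hence
$f(x)\ge f(0)(1+x)$, which gives the first one. Finally,
$\Tr\rho[B',B]=\sum_{h,j}(\lambda_h-\lambda_j)B'_{hj}B_{jh}$. This yields
(\ref{odd}), and it yields (\ref{cs}) by the Cauchy-Schwarz inequality and
$|\tanh u|\le\min\{1,|u|\}$.
\end{proof}

To treat the two cases of (\ref{theta}) together we set
$$
\begin{array}{lll}
w(t):=e^{|t|},&\quad\ell(b):=b\log(e+b)&\quad\text{in general},\\[3pt]
w(t):=1+|t|,&\quad\ell(b):=b&\quad\text{in the lattice case}.
\end{array}
$$
In both cases $w(t+t')\le w(t)w(t')$. The letters $C,q$ denote constants
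$\ge1$ that may change from line to line. They depend only on $d,k$ (and
on $\nu,r_0$ in the lattice case), unless a further dependence is
indicated. They never depend on $\Lambda$, $H$, $\beta$ or the
observables.

\section{The derivatives $\de_\xi$ and their properties}\label{deriv}

Fix self-adjoint matrices $e_1,\dots,e_{d^2-1}$ that form, together with
the identity, an orthonormal basis of $M_d(\mathbb C)$ for the normalized
trace. They are traceless and have norm at most $\sqrt d$. A {\it letter}
is one of these matrices placed at one site, and $\Xi\subset M_n$ is the
set of letters. A {\it word} is a product of letters at distinct sites.
The words, including $I$, form a basis of $M_n$. The {\it degree} of a
matrix is the maximal length of a word in its expansion, so that
``$k$-body'' means ``of degree at most $k$''.

Let $E_x:M_n\to M_n$ be the normalized partial trace at $x$. One has
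$E_x(Y)=d^{-2}\sum_UU^\dag YU$, where $U$ runs over the $d^2$ Weyl (clock
and shift) unitaries at $x$.

\begin{definition}
For a letter $\xi$ at the site $x$, a tuple $\bxi=(\xi_1,\dots,\xi_j)$ of
letters and $S\subset\Lambda$, set
$$
\de_\xi B:=E_x(\xi B),\qquad \de_\bxi:=\de_{\xi_1}\cdots\de_{\xi_j},\qquad
\Delta_S:=\prod_{y\in S}({\rm id}-E_y).
$$
For $B\in M_n$ and $m\ge0$, set
$$
T_m(B)^2:=\sum_{l=0}^m\ \sum_{j=1}^k\ \sum_{\bxi\in\Xi^j}
\|\delta^l\de_\bxi B\|_\rho^2,\qquad T(B):=T_0(B).
$$
\end{definition}

The map $\de_\xi$ deletes $\xi$ from the words containing it and
annihilates the other words. Therefore the maps $\de_\xi$ commute,
preserve self-adjointness and lower the degree. The map $\Delta_S$ keeps
the words having a letter at every site of $S$ and annihilates the others.
Thus, if $S=\{x_1,\dots,x_j\}$,
\begin{equation}\label{Delta}
\Delta_SB=\sum\xi_1\cdots\xi_j\,\de_\bxi B,
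\end{equation}
where $\xi_h$ runs over the letters at $x_h$.

\begin{proposition}
For any $B\in M_n$ one has
\begin{equation}\label{weyl}
\de_\xi B=d^{-2}\sum_UU^\dag\xi\,[B,U],
\end{equation}
where $U$ runs over the Weyl unitaries at the site of $\xi$. If $B$ is
$k$-body, then for any $Y\in M_n$ and $l\ge0$
\begin{align}
[Y,B]&=\sum_{1\le|S|\le k}(-1)^{|S|+1}[\Delta_SY,\Delta_SB],\label{bracket}\\
[\delta^lB,Y]&=\sum_{j=1}^k\ \sum_{l_0+\dots+l_j=l}
\frac{l!}{j!\,l_0!\cdots l_j!}\sum_{\bxi\in\Xi^j}
[\delta^{l_1}\xi_1,[\dots[\delta^{l_j}\xi_j,Y]\dots]]\;
\delta^{l_0}\de_\bxi B.\label{taylor}
\end{align}
\end{proposition}

\begin{proof}
The right side of (\ref{weyl}) is $E_x(\xi B)-E_x(\xi)B$, and
$E_x(\xi)=0$.

It is enough to check (\ref{bracket}) for two words. If they have no site
in common, both sides vanish. Otherwise only the non-empty sets $S$ of
common sites contribute, and their signs add up to one.

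Let $B=\eta_1\cdots\eta_r$ be a word. Then
$L_B=\prod_h(\ad\eta_h+R_{\eta_h})$, and all the maps in this formula
commute. Expanding the product and applying it to $Y$ we get
(\ref{taylor}) for $l=0$, which extends to any $k$-body $B$ by linearity.
Replace $Y$ by $\tau_{-t}Y$ and apply $\tau_t$. The result is
$$
[\tau_tB,Y]=\sum_{j=1}^k\frac1{j!}\sum_{\bxi\in\Xi^j}
[\tau_t\xi_1,[\dots[\tau_t\xi_j,Y]\dots]]\;\tau_t\de_\bxi B,
$$
and it remains to differentiate $l$ times at $t=0$.
\end{proof}

Formula (\ref{taylor}) allows one to move a factor from the right of $B$
to its left, where it can be estimated in operator norm.

\section{Iterated commutators}\label{comm}

\begin{definition}
A {\it probe} of {\it time} $t\in\mathbb R$ and {\it order} $l\ge0$ is a
family $Y=(Y_\xi)_{\xi\in\Xi}$ of the form $Y_\xi=\tau_t(\delta^ly_\xi)$,
where $y_\xi$ acts on the site of $\xi$ and $\|y_\xi\|\le\sqrt d$.
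\end{definition}

By an iterated commutator of $m$ arguments we mean any bracketing in which
each argument occurs once. For $m=1$ it is the argument itself.

\begin{proposition}\label{LR}
Let $Y^1,\dots,Y^m$ be probes with times $t_1,\dots,t_m$ and let
$\mathcal L$ be an iterated commutator. If any one of the letters
$\xi_1,\dots,\xi_m$ is fixed, the sum over the others satisfies
$$
\sum\|\mathcal L(Y^1_{\xi_1},\dots,Y^m_{\xi_m})\|
\le C\prod_{h=1}^mw(t_h)^q .
$$
Here $C$ and $q$ depend also on $m$ and on the orders of the probes.
\end{proposition}

\begin{proof}
{\it The general case.} Set $\|B\|_{(p)}:=\sum_{|S|\le p}\|\Delta_SB\|$,
so that $\|B\|_{(0)}=\|B\|$. In this proof constants may depend on $p$.

Let $\Phi$ be a linear map acting only on the tensor factors in $X$, with
$\Phi(I)=0$, and let $\|\Phi\|$ be its norm on $(M_n,\|\cdot\|)$. Then
$\Phi\prod_{y\in X}E_y=0$. Writing ${\rm id}-\prod_{y\in X}E_y$ as a
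telescopic sum, and using that the $E_y$ are contractions, we get
\begin{equation}\label{tele}
\|\Phi\,\Delta_{S\setminus X}B\|\le
\|\Phi\|\sum_{y\in X}\|\Delta_{(S\setminus X)\cup\{y\}}B\|.
\end{equation}
Next, let $X_a$ be sets with $|X_a|\le r$, and let $c_a\ge0$ satisfy
$\sum_{a:\,x\in X_a}c_a\le J$ for all $x$. Then
\begin{equation}\label{count}
\sum_a\ \sum_{|S|\le p}c_a\sum_{y\in X_a}
\|\Delta_{(S\setminus X_a)\cup\{y\}}B\|\le(p+1)2^rJ\,\|B\|_{(p+1)}.
\end{equation}
Indeed, given $S'=(S\setminus X_a)\cup\{y\}$, there are at most $p+1$
choices of $y\in S'$, the indices $a$ with $y\in X_a$ have total weight at
most $J$, and then $S$ is determined by $S\cap X_a$. If the sum is
restricted to $S\cap X_a\neq\emptyset$, then $|S'|\le p$, and
(\ref{count}) holds with $\|B\|_{(p)}$ on the right.

Now $\frac d{dt}\tau_{-t}\Delta_S\tau_tB=\tau_{-t}[\Delta_S,\delta]\tau_tB$,
and
$$
[\Delta_S,\delta]=\sum_{X\cap S\ne\emptyset}
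[\Delta_{S\cap X},\,i\ad h_X]\,\Delta_{S\setminus X}.
$$
The map $[\Delta_{S\cap X},i\ad h_X]$ acts on $X$, annihilates $I$ and has
norm at most $2^{k+2}\|h_X\|$. By (\ref{tele}), the restricted form of
(\ref{count}) and Gronwall's lemma,
\begin{equation}\label{gron}
\|\tau_tB\|_{(p)}\le e^{C|t|}\|B\|_{(p)}.
\end{equation}

Consider a probe of order $l$. We claim that
$\delta^ly_\xi=\sum_ay_{\xi,a}$, where $y_{\xi,a}$ acts on a set
$X_{\xi,a}$ that contains the site of $\xi$ and has at most $1+lk$
elements, and where
$\sum_{(\xi,a):\,x\in X_{\xi,a}}\|y_{\xi,a}\|\le C$ for all $x$. This is
clear for $l=0$. To pass to $l+1$, take the matrices $i[h_X,y_{\xi,a}]$
with $X\cap X_{\xi,a}\ne\emptyset$, and the sets $X\cup X_{\xi,a}$. By
(\ref{gibbs}) the constant is multiplied by at most $2(1+lk)+2k$.

The claim gives $\|\delta^ly_\xi\|_{(p)}\le C$. Together with
(\ref{tele}) and (\ref{count}) it also gives
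$\sum_\xi\|[\delta^ly_\xi,B]\|_{(p)}\le C\|B\|_{(p+1)}$. Since
$[Y_\xi,B]=\tau_t[\delta^ly_\xi,\tau_{-t}B]$, from (\ref{gron}) we obtain
\begin{equation}\label{step}
\|Y_\xi\|_{(p)}\le Ce^{C|t|},\qquad
\sum_\xi\|[Y_\xi,B]\|_{(p)}\le Ce^{C|t|}\|B\|_{(p+1)}.
\end{equation}
Suppose that the fixed letter is $\xi_1$. By the Jacobi identity,
$\mathcal L$ is a signed sum of boundedly many commutators of the form
$[Y^{h_m}_{\xi_{h_m}},[\dots[Y^{h_2}_{\xi_{h_2}},Y^1_{\xi_1}]\dots]]$. We
conclude by applying the second bound in (\ref{step}) $m-1$ times,
starting from $p=0$, and then the first one.

\smallskip
{\it The lattice case.} The Lieb-Robinson bound \cite{LR,NS} states that,
for $Y,Y'$ acting on $X,X'$,
$$
\|[\tau_tY,Y']\|\le C|X|\,\|Y\|\,\|Y'\|\,e^{C|t|-{\rm dist}(X,X')}.
$$
The matrix $\delta^ly_\xi$ has bounded norm and acts within distance
$lr_0$ of the site of $\xi$. Suppose that the sites of $\xi_1,\dots,\xi_m$
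form a set of diameter $r>0$. Then the arguments of $\mathcal L$ can be
divided into two non-empty groups whose sites are at distance at least
$r/m$. Expand $\mathcal L$ into products. In each product move the factors
of the first group to the left, keeping the order inside each group. The
reordered products cancel, because $\mathcal L$ vanishes identically when
the two groups commute. Each transposition produces a commutator between
the two groups. Hence, with $t:=\sum_h|t_h|$,
$$
\|\mathcal L(Y^1_{\xi_1},\dots,Y^m_{\xi_m})\|\le C\min\{1,e^{Ct-r/m}\}.
$$
With one letter fixed, there are at most $C(1+r)^{\nu(m-1)}$ tuples of
diameter at most $r$. The sum is therefore at most
$C(1+t)^{\nu(m-1)+1}$.
\end{proof}

We need some language to keep track of products of commutators. Fix a
$k$-body matrix $B$ and consider finitely many {\it variables}, each
ranging over $\Xi$.

\begin{definition}
A {\it cluster} is an iterated commutator of one or more probes, each
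evaluated at a variable; the same variable may be used more than once. A
{\it term} is an expression
\begin{equation}\label{term}
F=K_1\cdots K_s\;\delta^l\de_\bta B,\qquad s\ge0,
\end{equation}
where the $K_h$ are clusters and $\bta$ is a tuple, possibly empty, of
distinct variables. The entries of $\bta$ are the {\it roots} of $F$, and
$l$ is its {\it level}. Two variables are {\it linked} if they occur in
the same cluster. The words {\it connected} and {\it component} refer to
the graph of links.
\end{definition}

By an {\it expansion} we mean a linear combination of terms, each summed
over some new variables.

\begin{lemma}\label{rules}
Let $F$ be a term, $K$ a cluster, $V,W$ probes and $\xi$ a variable. Then
$KF$, $FK$ and $V_\xi[F,W_\xi]$ have expansions with the following
properties.
\begin{itemize}
\item[(i)] Roots remain roots, the links in $F$ and in $K$ are preserved,
and the level does not increase.
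\item[(ii)] Each new variable is a root. It is linked to a variable of $K$
in the case of $FK$, and to $\xi$ in the case of $V_\xi[F,W_\xi]$.
\item[(iii)] If every variable of $F$ is connected to a root, the same is
true for each term of $V_\xi[F,W_\xi]$.
\end{itemize}
The new probes have time zero. The number of terms, their coefficients,
and the number and orders of their probes are bounded in terms of $k$, of
the level of $F$, and of the number and orders of the given probes.
\end{lemma}

\begin{proof}
$KF$ is already a term. With $F$ as in (\ref{term}) and
$G:=\delta^l\de_\bta B$, we have
\begin{align*}
FK&=K_1\cdots K_sK\,G+K_1\cdots K_s\,[G,K],\\
V_\xi[F,W_\xi]&=\sum_{h=1}^sV_\xi K_1\cdots[K_h,W_\xi]\cdots K_s\,G
+V_\xi K_1\cdots K_s\,[G,W_\xi].
\end{align*}
Apply (\ref{taylor}), with $\de_\bta B$ in place of $B$, to $[G,K]$ and to
$[G,W_\xi]$. Each summand has at least one new root, and the new roots
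lie in one cluster together with the variables of $K$, respectively with
$\xi$. This proves (i) and (ii). In the second formula $\xi$ is linked
either to a variable of $F$ or to a new root, which proves (iii).
\end{proof}

Below, $\Omega$ denotes the product of $w(t)$ over the times $t$ of all
the probes in the expression under consideration.

\begin{lemma}\label{sum}
Let $F,F'$ be terms of level at most $m$, involving at least one variable.
Suppose that, with the links of $F$ and $F'$ taken together, every
component contains a root of $F$ and a root of $F'$. Then the sum over all
the variables satisfies
$$
\sum|(F,F')_\rho|\le C\,\Omega^q\,T_m(B)^2,
$$
where $C,q$ depend also on the number and on the orders of the probes.
\end{lemma}

\begin{proof}
Let $\delta^l\de_\bta B$ and $\delta^{l'}\de_{\bta'}B$ be the last factors
of $F$ and $F'$. Let $\Pi$ be the product of the operator norms of all
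their clusters. Then
$$
|(F,F')_\rho|\le\tfrac12\,\Pi\,\|\delta^l\de_\bta B\|_\rho^2
+\tfrac12\,\Pi\,\|\delta^{l'}\de_{\bta'}B\|_\rho^2 .
$$
By symmetry it suffices to treat the first summand. Fix the values of the
roots $\bta$. By hypothesis every other variable occurs in a cluster, and
the clusters can be listed so that each one contains either an entry of
$\bta$ or a variable of an earlier cluster. Go through the list backwards.
At each cluster, sum its norm over the variables, other than $\bta$, that
appear there for the first time in the list. At least one argument of the
cluster stays fixed, so Proposition \ref{LR} applies: fixing further
arguments, or requiring some of them to coincide, only decreases the sum.
Thus the sum of $\Pi$ at fixed $\bta$ is at most $C\Omega^q$. Finally
$\bta$ is not empty, and $\de_\bta B=0$ if $\bta$ has more than $k$
entries. Hence $\sum_\bta\|\delta^l\de_\bta B\|_\rho^2\le T_m(B)^2$.
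\end{proof}

\begin{proposition}\label{grad}
Let $1\le j\le k$. For $h=1,\dots,j$ let
$\Phi^h_\xi(Y):=V^h_\xi[Y,W^h_\xi]$, where $V^h,W^h$ are probes of order
at most one. Then, for any $k$-body $B$ and $m\ge0$,
$$
\sum_{\bxi\in\Xi^j}\|\Phi^1_{\xi_1}\cdots\Phi^j_{\xi_j}\,\delta^mB\|_\rho^2
\le C\,\Omega^q\,T_m(B)^2,
$$
with $C,q$ depending also on $m$. In particular
$T(\delta^mB)\le C\,T_m(B)$.
\end{proposition}

\begin{proof}
Start from the term $\delta^mB$, which has no variables, and apply Lemma
\ref{rules} $j$ times. In each resulting term every $\xi_h$ is connected
to a root, and every new variable is linked to some $\xi_h$. Expand in
this way both entries of the scalar product, using different new variables
for the two entries. Every component contains some $\xi_h$, and therefore
a root of each of the two terms. So Lemma \ref{sum} applies. The last
assertion follows from (\ref{weyl}).
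\end{proof}

\section{The commutator with the Hamiltonian}\label{upper}

\begin{proposition}\label{mom}
For every $m\ge1$ there is a constant $C_m$, independent of $\beta$, such
that
$$
\|\delta^mB\|_\rho\le C_m\,T(B),\qquad T_m(B)\le C_m\,T(B)
$$
for all self-adjoint $k$-body $B$.
\end{proposition}

\begin{proof}
We use induction on the degree of $B$, for all $m$ at once. If $B$ is a
multiple of $I$, all the quantities vanish. Otherwise the matrices
$\de_\bxi B$ are self-adjoint and of smaller degree. By the induction
hypothesis,
$$
T_m(B)^2\le T(B)^2+C_m\sum_{j=1}^k\sum_{\bxi\in\Xi^j}T(\de_\bxi B)^2
\le(1+kC_m)\,T(B)^2 .
$$
This is the second inequality. By Proposition \ref{grad} it implies
$T(\delta^mB)\le C_mT(B)$ for all $m$.

A word $P$ of length at most $k$ has $\|P\|\le C$ and $\|\delta P\|\le C$.
Thus (\ref{Delta}) gives, for any $Y\in M_n$,
$$
\sum_{1\le|S|\le k}\|\Delta_SY\|_\rho^2\le C\,T(Y)^2,\qquad
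\sum_{1\le|S|\le k}\|\delta\Delta_SY\|_\rho^2\le C\,T_1(Y)^2 .
$$
Set $\beta':=\min\{1,\beta\}$ and let $p$ be odd. Using (\ref{odd}),
(\ref{bracket}), (\ref{cs}) and the Cauchy-Schwarz inequality, we get
\begin{align*}
2\int\omega^p\tanh(\beta\omega/2)\,d\mu_B
&\le\sum_{1\le|S|\le k}|\Tr\rho[\Delta_S\delta^pB,\Delta_SB]|\\
&\le C\beta'\,T(\delta^pB)\,T_1(B)\le C_p\,\beta'\,T(B)^2 .
\end{align*}
For $\omega>0$ one has $\tanh(\beta\omega/2)\ge\beta'\tanh(\omega/2)$ and
$\omega\coth(\omega/2)\le2+\omega\le3(1+\omega^2)$. Therefore, for all
real $\omega$,
$$
\beta'\omega^{2m}\le3(\omega^{2m-1}+\omega^{2m+1})\tanh(\beta\omega/2).
$$
Integrating with respect to $\mu_B$ and dividing by $\beta'$ we obtain the
first inequality.
\end{proof}

\section{The length inequality}\label{length}

We want to bound $T(A)$ by integrating by parts. The adjoint of $\de_\xi$
for $(\cdot,\cdot)_\rho$ contains $\rho U^\dag\rho^{-1}$, on which we have
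no uniform bound. So we first filter the high frequencies out of $U$.

\begin{definition}
In the general case set $\chi(u):=\exp(1-\cosh u)$. In the lattice case
let $\chi\ge0$ be a fixed smooth even function, supported in $[-1,1]$,
with $\chi(0)=1$. For $b\in\mathbb R$ set
$$
g_b(s):=\frac1{2\pi}\int\chi(u)e^{bu-isu}\,du,\qquad\text{so that}\qquad
\chi(u)e^{bu}=\int g_b(s)e^{isu}\,ds .
$$
\end{definition}

Note that $g_0$ is real and $\int g_0=1$.

\begin{lemma}\label{filter}
For every $q\ge1$ there is $C_q$ such that, if $0<\sigma\le1/(2q)$ and
$b\in\mathbb R$,
$$
\int(1+|s|)\,w(\sigma s)^q\,|g_b(s)|\,ds\le C_q\,e^{C_q\ell(|b|)}.
$$
In particular $\chi(u)\cosh(bu)\le Ce^{C\ell(|b|)}$ for all real $u$.
\end{lemma}

\begin{proof}
In the lattice case, integration by parts gives
$|g_b(s)|\le C_p(1+|b|)^pe^{|b|}(1+|s|)^{-p}$ for every $p$, and we take
$p\ge q+3$.

In the general case $\chi$ is entire and
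$|\chi(u+iy)|\le\exp(1-\frac12\cosh u)$ for $|y|\le1$. Moving the contour
to ${\rm Im}\,u=-{\rm sgn}\,s$ we get
$$
|g_b(s)|\le e^{-|s|}\int e^{|bu|-\frac12\cosh u}\,du
\le Ce^{-|s|}e^{3\ell(|b|)},
$$
because
$|bu|-\frac14\cosh u\le|bu|-\frac18e^{|u|}\le|b|\log(1+8|b|)\le3\ell(|b|)$.
Since $w(\sigma s)^q\le e^{|s|/2}$, the estimate follows.

The last assertion follows from $\chi(u)e^{\pm bu}\le\int|g_{\pm b}|$.
\end{proof}

\begin{definition}
For $0<\sigma\le1$ set
$$
\widehat Y:=\int g_0(s)\,\tau_{\sigma s}(Y)\,ds,\qquad
D_\xi Y:=d^{-2}\sum_UU^\dag\xi\,[Y,\widehat U],\qquad
D_\bxi:=D_{\xi_1}\cdots D_{\xi_j},
$$
with $U$ as in (\ref{weyl}). A star denotes the adjoint of a map with
respect to $(\cdot,\cdot)_\rho$.
\end{definition}

In the eigenbasis of $H$ one has
$\widehat Y_{hj}=\chi(\sigma(\varepsilon_h-\varepsilon_j))Y_{hj}$. From
this and from the cyclicity of the trace,
\begin{equation}\label{adj}
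\begin{gathered}
D_\xi^*Y=d^{-2}\sum_U\bigl(\xi U\,Y\,\rho\widehat U^\dag\rho^{-1}
-\widehat U^\dag\,\xi U\,Y\bigr),\\
\widehat U^\dag=\int g_0(s)\,\tau_{\sigma s}(U^\dag)\,ds,\qquad
\rho\widehat U^\dag\rho^{-1}=\int g_{-\beta/\sigma}(s)\,
\tau_{\sigma s}(U^\dag)\,ds .
\end{gathered}
\end{equation}

In the next two proofs only finitely many exponents $q$ occur, and they do
not depend on $\sigma$. We let $\sigma_0$ be the smallest of the numbers
$1/(2q)$. The constants $C$ in the two statements do not depend on
$\sigma$.

\begin{proposition}\label{approx}
If $A$ is self-adjoint and $k$-body and $0<\sigma\le\sigma_0$, then
$$
\Bigl(\sum_{j=1}^k\sum_{\bxi\in\Xi^j}
\|D_\bxi\widehat A-\de_\bxi A\|_\rho^2\Bigr)^{1/2}\le C\sigma\,T(A).
$$
\end{proposition}

\begin{proof}
For real $a,b$ set
$\de^{a,b}_\xi Y:=d^{-2}\sum_U\tau_a(U^\dag\xi)[Y,\tau_bU]$. Then
$$
\de_\xi^{0,0}=\de_\xi,\qquad D_\xi=\int g_0(s)\,\de_\xi^{0,\sigma s}\,ds,
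\qquad\de_\xi^{0,b}\,\tau_t=\tau_t\,\de_\xi^{-t,\,b-t}.
$$
Fix $j$. For $\mathbf s=(s_0,\dots,s_j)$ and $0\le u\le\sigma$ set
$$
\Gamma_\bxi(u,\mathbf s):=\de_{\xi_1}^{-us_0,\,u(s_1-s_0)}\cdots
\de_{\xi_j}^{-us_0,\,u(s_j-s_0)}A .
$$
We have $\Gamma_\bxi(0,\mathbf s)=\de_\bxi A$, and
$$
D_\bxi\widehat A-\de_\bxi A=\int\Bigl\{
\tau_{\sigma s_0}\bigl(\Gamma_\bxi(\sigma,\mathbf s)-\Gamma_\bxi(0,\mathbf s)\bigr)
+(\tau_{\sigma s_0}-{\rm id})\de_\bxi A\Bigr\}
\prod_{h=0}^jg_0(s_h)\,d\mathbf s .
$$
We estimate the two summands in the norm
$(\sum_\bxi\|\cdot\|_\rho^2)^{1/2}$. The derivative of $\Gamma_\bxi$ in
$u$ is a linear combination of boundedly many expressions of the kind
considered in Proposition \ref{grad}, with $m=0$ and with one probe of
order one. Its coefficients are bounded by $\sum_h|s_h|$. Hence the first
summand has norm at most
$$
C\sigma\,T(A)\prod_{h=0}^j(1+|s_h|)\,w(\sigma s_h)^q .
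$$
Since $\|\tau_tY-Y\|_\rho\le|t|\,\|\delta Y\|_\rho$, the second summand
has norm at most $\sigma|s_0|T_1(A)$, and $T_1(A)\le C\,T(A)$ by
Proposition \ref{mom}. We conclude by Lemma \ref{filter} with $b=0$.
\end{proof}

\begin{proposition}\label{div}
If $A$ is $k$-body, $1\le j\le k$ and $0<\sigma\le\sigma_0$, then
$Z_j:=\sum_{\bxi\in\Xi^j}(D_\bxi)^*\de_\bxi A$ satisfies
$$
\|Z_j\|_\rho\le Ce^{C\ell(\beta/\sigma)}\,T(A).
$$
\end{proposition}

\begin{proof}
One has
$$
\|Z_j\|_\rho^2=\sum_{\bxi,\bta\in\Xi^j}\bigl(\de_\bxi A,\
D_{\xi_1}\cdots D_{\xi_j}D^*_{\eta_j}\cdots D^*_{\eta_1}\,\de_\bta A\bigr)_\rho .
$$
We first reorder the product of maps. Call {\it mixed} an iterated
commutator of some of its factors that involves at least one $D$ and at
least one $D^*$. We want the factors $D^*$ on the left, the mixed ones in
the middle and the factors $D$ on the right. Whenever two adjacent factors
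are in the wrong order, use $\Phi\Phi'=\Phi'\Phi+[\Phi,\Phi']$; the new
commutator is mixed. The first resulting product has fewer inversions and
the second has fewer factors. So the process stops after a number of steps
that depends only on $j$. Now move the factors $D^*$ to the first entry of
the scalar product. Then $\|Z_j\|_\rho^2$ becomes a sum of boundedly many
expressions
\begin{equation}\label{normal}
\sum_{\bxi,\bta\in\Xi^j}\bigl(D_{\bta'}\,\de_\bxi A,\
\Psi_1\cdots\Psi_r\,D_{\bxi'}\,\de_\bta A\bigr)_\rho ,\qquad r\ge0 .
\end{equation}
Here $\bxi',\bta'$ are subtuples, possibly empty, of $\bxi,\bta$, the
$\Psi_h$ are mixed, and every variable not in $\bxi',\bta'$ occurs in some
$\Psi_h$.

Insert in (\ref{normal}) the integrals defining $\widehat U$ and those in
(\ref{adj}). Fix the $2j$ integration variables $s_1,\dots,s_{2j}$, the
choice of the Weyl unitaries, and one of the two summands in each $D^*$.
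Each $D_\xi$ is then replaced by a map $V_\xi[\,\cdot\,,W_\xi]$, with
$V,W$ probes of order zero. Each $D^*_\eta$ is replaced by a product of
two left or right multiplications by probes of order zero, evaluated at
$\eta$. In both cases one probe has time zero and the other has time
$\sigma s_h$.

For clusters $K,K'$ one has
$$
[L_K,L_{K'}]=L_{[K,K']},\qquad[R_K,R_{K'}]=-R_{[K,K']},\qquad[L_K,R_{K'}]=0 .
$$
By the Leibniz rule and induction, each $\Psi_h$ becomes a linear
combination of products of left and right multiplications by clusters, and
in each product these clusters connect all the variables of $\Psi_h$.

Expand the two entries of (\ref{normal}) by Lemma \ref{rules}, using
different new variables. Let $F$ be a term of the first entry and $F'$ a
term of the second. They have level zero, each $\xi_h$ is a root of $F$,
and each $\eta_h$ is a root of $F'$. Moreover:
\begin{itemize}
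\item if $\eta_h$ belongs to $\bta'$, it is connected to a root of $F$ by
Lemma \ref{rules} (iii); otherwise it occurs in a mixed commutator, so it
is connected to an entry of $\bxi$, which is again a root of $F$;
\item in the same way, by Lemma \ref{rules} (iii) and (i), every $\xi_h$
is connected to a root of $F'$;
\item every new variable is linked to an entry of $\bxi$ or of $\bta$.
\end{itemize}
So every component contains a root of $F$ and a root of $F'$. By Lemma
\ref{sum}, the sum over all the variables is at most
$C\,T(A)^2\prod_hw(\sigma s_h)^q$. It remains to integrate each $s_h$
against $|g_0|$ or $|g_{-\beta/\sigma}|$ and to use Lemma \ref{filter}.
\end{proof}

We can now prove the reverse Poincar\'e inequality.

\begin{theorem}\label{rev}
Let $\rho$ be as in $(\ref{gibbs})$. For every self-adjoint $k$-body $A$,
$$
T(A)^2\le Ce^{C\ell(\beta)}\bigl(\Var_\rho(A)-I_\rho^{SLD}(A)\bigr).
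$$
\end{theorem}

\begin{proof}
Neither side changes if $A$ is replaced by $A_0$, so assume $A=A_0$. Fix
$\sigma\le\sigma_0$ such that the factor $C\sigma$ in Proposition
\ref{approx} is at most $\frac12$. This choice depends only on $d,k$ (and
$\nu,r_0$), so $\ell(\beta/\sigma)\le C\ell(\beta)$. By Proposition
\ref{approx} and the Cauchy-Schwarz inequality,
$$
T(A)^2\le\Bigl|\sum_{j=1}^k\sum_{\bxi\in\Xi^j}
(\de_\bxi A,D_\bxi\widehat A)_\rho\Bigr|+\frac12T(A)^2
=\Bigl|\sum_{j=1}^k(Z_j,\widehat A)_\rho\Bigr|+\frac12T(A)^2 .
$$
Proposition \ref{div} then gives
$T(A)\le Ce^{C\ell(\beta)}\|\widehat A\|_\rho$. By the last assertion of
Lemma \ref{filter}, with $b=\beta/(2\sigma)$,
$$
\|\widehat A\|_\rho^2=\int\chi(\sigma\omega)^2\,d\mu_A
\le Ce^{C\ell(\beta)}\int\cosh^{-2}(\beta\omega/2)\,d\mu_A ,
$$
and the conclusion follows from (\ref{gap}).
\end{proof}

\begin{corollary}\label{len}
There is a constant $\kappa$ such that, with $\theta=\kappa\ell(\beta)$,
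$$
\Var_\rho(A)\ge I^{SLD}_\rho(A)+\frac{\beta^2}{4\sinh^2\theta}\,
\|\delta A\|_\rho^2
$$
for every $\rho$ as in $(\ref{gibbs})$ and every self-adjoint $k$-body
$A$.
\end{corollary}

\begin{proof}
By Proposition \ref{mom} and Theorem \ref{rev},
$$
\beta^2\|\delta A\|_\rho^2\le
C\beta^2e^{C\ell(\beta)}\bigl(\Var_\rho(A)-I^{SLD}_\rho(A)\bigr).
$$
Take $\kappa:=C\ge1$. Since
$2\sinh\theta=4\sinh\frac\theta2\cosh\frac\theta2\ge\theta e^{\theta/2}$
and $\ell(\beta)\ge\beta$, we have
$4\sinh^2\theta\ge\kappa^2\beta^2e^{\kappa\ell(\beta)}
\ge C\beta^2e^{C\ell(\beta)}$.
\end{proof}

\section{The main result: the volume inequality}\label{core}

\begin{theorem}\label{main}
For all $d\ge2$ and $k\ge1$ there is $\kappa=\kappa(d,k)$ with the
following property. Let $\rho$ be a Gibbs state as in $(\ref{gibbs})$, on
any finite set $\Lambda$ and at any $\beta>0$, and set
$\theta=\kappa\beta\log(e+\beta)$. Then, for every $N\ge1$, all
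self-adjoint $k$-body matrices $A_1,\dots,A_N$ and every $f\in\Fr$,
\begin{equation}\label{eqmain}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)\ge(\coth\theta)^N
\Bigl(\frac{f(0)}2\Bigr)^{\frac N2}
\Vol_\rho^f(i[\rho,A_1],\dots,i[\rho,A_N]).
\end{equation}
More strongly, with $V(f)$ as in $(\ref{old})$,
\begin{equation}\label{eqbkm}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)^{\frac2N}\ge V(f)^{\frac2N}
+\frac{\Vol_\rho^{BKM}(i[\rho,A_1],\dots,i[\rho,A_N])^{\frac2N}}
{4\sinh^2\theta}.
\end{equation}
In the lattice case both inequalities hold with $\theta=\kappa\beta$,
where $\kappa=\kappa(d,k,\nu,r_0)$.
\end{theorem}

\begin{proof}
Consider the real positive semidefinite $N\times N$ matrices
\begin{gather*}
G:=\{\Cov_\rho(A_h,A_j)\},\qquad
G^f:=\Bigl\{\frac{f(0)}2\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Bigr\},\\
M:=\{\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,BKM}\}.
\end{gather*}
Every real linear combination of $A_1,\dots,A_N$ is self-adjoint and
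$k$-body. Therefore Corollary \ref{len} and (\ref{chain}) give the matrix
inequalities
$$
G\ge G^f+\frac{M}{4\sinh^2\theta},\qquad M\ge4G^f .
$$
On positive semidefinite matrices the function $\det^{1/N}$ is monotone
and, by Minkowski's inequality, superadditive. So the first inequality
implies (\ref{eqbkm}). The second gives
$(\det M)^{1/N}\ge4V(f)^{2/N}$, and (\ref{eqmain}) follows from
(\ref{eqbkm}) because $1+\sinh^{-2}\theta=\coth^2\theta$.
\end{proof}

For a faithful state, equality holds in (\ref{old}) only when the centered
observables are linearly dependent \cite{Andai,GII3}. The first part of
the next statement is a uniform quantitative version of this fact. The
second part concerns a metric for which (\ref{old}) says nothing.

\begin{corollary}
Under the hypotheses of Theorem $\ref{main}$, and with $G,G^f$ as in its
proof,
\begin{itemize}
\item[(i)] $\det G-\det G^f\ge(1-\tanh^{2N}\theta)\,\det G$;
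\item[(ii)] $\Vol_\rho^{\Cov}(A_1,\dots,A_N)\ge(2\sinh\theta)^{-N}\,
\Vol_\rho^{BKM}(i[\rho,A_1],\dots,i[\rho,A_N])$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) square (\ref{eqmain}). For (ii) drop $V(f)$ in (\ref{eqbkm}).
\end{proof}

\section{Independent spins and optimality}\label{opt}

Let $|+\rangle,|-\rangle$ be orthonormal vectors of $\mathbb C^d$, and set
$$
H=\sum_{x\in\Lambda}\bigl(|+\rangle\langle+|-|-\rangle\langle-|\bigr)_x .
$$
This Hamiltonian satisfies (\ref{gibbs}), and it falls under the lattice
case for any $\Lambda\subset\mathbb Z^\nu$. For a set $X$ of $k$ sites
define
$$
A_X:=\prod_{x\in X}\bigl(|+\rangle\langle-|\bigr)_x
+\prod_{x\in X}\bigl(|-\rangle\langle+|\bigr)_x .
$$

\begin{proposition}\label{ex}
Let $X_1,\dots,X_N$ be distinct sets of $k$ sites and $A_h:=A_{X_h}$.
Then, for every $\beta>0$,
$$
\Vol_\rho^{\Cov}(A_1,\dots,A_N)=(\coth k\beta)^N\,V(f_{SLD})>0 .
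$$
Consequently, for no value of $N$ and $\beta$ can $(\ref{eqmain})$ hold,
for all $\Lambda$, $H$, $f$ and $k$-body observables, with
$0<\theta<k\beta$.
\end{proposition}

\begin{proof}
A real linear combination $A$ of the $A_h$ has non-zero entries only
between energy levels that differ by $2k$. Hence $A=A_0$ and $\mu_A$ is
concentrated on $\{-2k,2k\}$. By (\ref{gap}),
$I^{SLD}_\rho(A)=\tanh^2(k\beta)\Var_\rho(A)$, and the equality follows by
polarization. Each $A_X$ is a non-zero combination of words that occupy
exactly the sites of $X$. So $I,A_1,\dots,A_N$ are linearly independent
and, $\rho$ being faithful, the volume is positive.
\end{proof}

\begin{remark}
(i) In this example the spectral bound (\ref{spectral}) gives the factor
$(\coth|\Lambda|\beta)^N$. For fixed $N$ it tends to one as the system
grows, while the factor in Theorem \ref{main} does not change.

(ii) Letting $k\to\infty$ in Proposition \ref{ex}, one sees that no
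size-independent improvement of (\ref{old}) holds for arbitrary
observables, even in a product state. Letting $\beta\to\infty$, one sees
that a bound on the interaction strength is needed too.

(iii) Two questions are left open. The proof of Theorem \ref{main} does
not give the linear growth of $\kappa$ in $k$ suggested by Proposition
\ref{ex}. Moreover, we do not know whether the factor $\log(e+\beta)$ is
necessary outside the lattice case.
\end{remark}

\end{document}
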